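# When the failure probability varies: The planar p-next center problem can need $n^{6-\varepsilon}$ solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the p-next center problem, a customer who finds her closest center out of service continues to the center closest to it. Weighting this second trip by a failure probability $q$ gives a family of problems that joins the p-center problem ($q=0$) to the p-next center problem ($q=1$). This paper determines the worst-case exponent of the number of solutions needed to solve the whole family exactly. For $n$ sites, $O(n^6)$ solutions always suffice. For every $\varepsilon>0$ we construct instances that need $n^{6-\varepsilon}$ solutions and whose optimal value has that many breakpoints. The sites lie in the Euclidean plane, and $p$ is a constant depending on $\varepsilon$.

We also show that the optimal solutions for an intermediate $q$ can be almost twice as bad as another solution in both extreme objectives at once, and that the factor two is best possible.

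**Keywords:** Discrete Location, p-next center, Parametric Optimization, Lower Bounds.

## 1 Introduction: From the p-center to the p-next center

The p-center problem (pCP) asks for $p$ centers among $n$ sites such that the longest trip from a site to its closest center is as short as possible. Albareda-Sambola, Hinojosa, Marín and Puerto [1] introduced the p-next center problem (pNCP) for centers that can fail without notice. There, the trip from site $i$ goes to its closest center $j$ (the *reference center*) and continues to the center $k\ne j$ closest to $j$ (the *backup center*).

In Section 6.2 of [1] the cost of this trip is replaced by $d_{ij}+q\,d_{jk}$, where $q$ is a failure probability. The authors propose to increase $q$ from 0 to 1 and to use the successive optimal solutions as compromises between pCP and pNCP. They illustrate this on 20 points in the plane. Since $q$ is rarely known precisely, one would like to have an optimal solution for each of its values. We ask how long such a list may have to be.

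Later work on pNCP includes heuristics [8, 9] and a comparison of its optimal value with those of related models [5]. To our knowledge, the length of this list has not been studied. Similar questions have a long history for spanning trees and shortest paths; see [4, 6] and their references.

There are at most $n^3$ trip costs, all affine in $q$, and the optimal solution only needs to change when two of them cross. This gives the bound $O(n^6)$, which looks far too generous, since a planar instance is described by just $2n$ numbers. Our main result is that the exponent 6 cannot be lowered, even in the Euclidean plane and with a number of centers that does not grow with $n$.

The closest earlier result is due to Balogh, Regev, Smyth, Steiger and Szegedy [2], who built arrangements of $m$ lines containing a monotone path with $m^{2-o(1)}$ turns. The graph of our optimal value is a monotone path in the arrangement of the trip costs. However, their theorem does not give ours. We cannot prescribe $n^3$ lines freely with $n$ points, and each solution must be described by a bounded number of lines.

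We borrow three ideas. The first, from [2], is to nest small copies of a configuration so that they share lines. The second, from Konyagin and Łaba [7] (see also [3]), is to obtain small sumsets by evaluating polynomials with bounded coefficients at transcendental numbers. The third, from the geometric reductions of Marx [10], is to pass information between tiny clusters of points by means of inequalities. Here those inequalities are enforced by the closest assignment rule of pNCP.

Section 2 fixes the notation and states the bounds. Section 3 builds a large family of convex functions whose lines are sums of three terms taken from short tables. Section 4 turns this family into a planar instance. Section 5 examines the quality of the intermediate solutions, and Section 6 concludes.

## 2 Problem definition, notation and main result

Let $A$ be a set of $n$ sites with distances $d_{ij}$, and let $p\ge2$. A *solution* is a set $Q\subseteq A$ of $p$ centers. Denote by $j(i)$ and $k(i)$ the reference and backup centers of site $i$. As in [1], a tie between reference centers is resolved in favor of one with the closest backup. For $q\in[0,1]$, put

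$$f_q(Q)=\max_{i\in A}\{d_{i\,j(i)}+q\,d_{j(i)\,k(i)}\},\qquad z(q)=\min_{|Q|=p}f_q(Q).$$

The assignments do not depend on $q$. Hence $f_q(Q)$ is convex in $q$, and $z$ is continuous and piecewise affine. A *breakpoint* is a point where the slope changes.

**Proposition 2.1** *In every instance, $z$ has fewer than $n^6/2$ breakpoints, and some list of at most $n^6/2$ solutions contains an optimal solution for every $q\in[0,1]$.*

**Proof:** The distinct functions $d_{ij}+q\,d_{jk}$ cross at no more than $\binom{n^3}{2}$ values of $q$. These values divide $[0,1]$ into at most $n^6/2$ closed intervals. On each interval the functions are totally ordered, and every $f_q(Q)$ coincides with one of them. Thus $z$ is affine there, and a single solution is optimal throughout. Q.E.D.

**Theorem 2.1** *Let $\varepsilon>0$ and let $\Lambda\subseteq(0,1/2)$ be a nonempty open interval. There is an integer $p=p(\varepsilon,\Lambda)$ such that, for every sufficiently large $n$, some set of $n$ points with integer coordinates in the Euclidean plane has the following properties.*

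*(a) There are at least $n^{6-\varepsilon}$ values of $q$ in $\Lambda$, no two of which have a common optimal solution.*

*(b) The function $z$ has at least $n^{6-\varepsilon}$ breakpoints in $\Lambda$.*

The next two sections contain the proof.

## 3 A family of convex functions described by short tables

A *table system* consists of the following elements.

- Finitely many variables with values in $\{0,\dots,B-1\}$.
- Finitely many tables. Each table involves some of the variables and lists at most $N$ distinct assignments to them, called its *rows*.
- For $h=1,\dots,H$, a real slope $\sigma_h$ and a triple of tables whose rows carry real weights $\varphi_{h1},\varphi_{h2},\varphi_{h3}$. These $3H$ tables are distinct.

A *state* is an assignment to all the variables that agrees with a row of every table. For a state $s$, let $w_h(s)$ be the sum of the weights of its three rows in triple $h$, and define

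$$g_s(t)=\max_{1\le h\le H}\{\sigma_ht+w_h(s)\}.$$

The system is *separated* if, for every state $s$, the function $g_s$ has a breakpoint $t_s$ such that

$$g_s(t_s)<g_{s'}(t_s)\qquad\text{for all states }s'\ne s. \tag{1}$$

**Proposition 3.1** *Let $L$ be a positive multiple of 3 and let $D=L^{2L}$. For every integer $b\ge2$ there is a separated table system with $b^{2LD}$ states and*

$$B=2b,\qquad N=(2b)^{(L+2)D/3},\qquad H=2L.$$

*Its numbers of variables and tables depend only on $L$.*

**Proof:** Let $\mathcal P$ be the set of polynomials in $X_1,\dots,X_{2L}$ with coefficients in $\{0,\dots,b-1\}$ and degree less than $L$ in each indeterminate. Then $|\mathcal P|=b^D$. The states will correspond to the sequences

$$s=(F_1,G_1,\dots,F_L,G_L)\in\mathcal P^{2L}.$$

We associate with $s$ a point of the plane, obtained by adding one vector from each of $L$ *levels*. The indices $h=2l-1$ and $h=2l$ belong to level $l$.

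*The vectors.* We choose the vectors of level $l$ and two numbers $\mu_{2l-1},\mu_{2l}$ by induction on $l$, keeping all the $\mu_h$ algebraically independent over $\mathbb Q$. Write $\pi_h(x,y)=x+\mu_hy$. Let $R_l$ be the largest $\ell_1$-norm of a sum of one vector from each level below $l$, with $R_1=0$.

At step $l$, choose algebraically independent real numbers $\tau_l,\zeta_{l,1},\dots,\zeta_{l,2L}$ such that

$$\zeta_{l,h}=\tau_l+\mu_h\qquad\text{for }h\le 2l-2.$$

This is possible because $\mu_1,\dots,\mu_{2l-2}$ are algebraically independent. Writing $\zeta_l=(\zeta_{l,1},\dots,\zeta_{l,2L})$, the vectors of level $l$ are

$$v_l(F,G)=\lambda_l\bigl(F(\zeta_l)+\tau_lG(\zeta_l),\ G(\zeta_l)\bigr),\qquad F,G\in\mathcal P.$$

By independence, their first coordinates are distinct. Take $\lambda_l>0$ so large that these coordinates differ by more than $2R_l$. Then choose $-1<\mu_{2l-1}<0<\mu_{2l}<1$, preserving independence, so close to zero that

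$$\pi_h(v')-\pi_h(v)>2R_l\qquad\text{for }h=2l-1,\,2l \tag{2}$$

whenever $v,v'$ have level $l$ and $v'$ has the larger first coordinate. This completes the induction.

*The functions.* For a sequence $s$ and an index $h$ of level $l$, define

$$P_s=(t_s,y_s)=\sum_{m=1}^Lv_m(F_m,G_m),\qquad c_h(s)=\sum_{m=l}^L\pi_h\bigl(v_m(F_m,G_m)\bigr).$$

Since $|\mu_h|<1$, we have

$$|\pi_h(P_s)-c_h(s)|\le R_l. \tag{3}$$

Set $\sigma_h=-1/\mu_h$ and $w_h(s)=c_h(s)/\mu_h-R_l/|\mu_h|$. For any $s$ and $s'$,

$$\sigma_ht_s+w_h(s')-y_s=\frac{c_h(s')-\pi_h(P_s)}{\mu_h}-\frac{R_l}{|\mu_h|}. \tag{4}$$

If $s'=s$, then (4) is nonpositive by (3). It vanishes for $h=1,2$, because $R_1=0$. As $\sigma_1\neq\sigma_2$, the function $g_s$ has a breakpoint at $t_s$, with $g_s(t_s)=y_s$.

If $s'\ne s$, let $l$ be the highest level at which they differ. By (2), the difference $c_h(s')-c_h(s)$ has the same sign for both indices $h$ of level $l$, and its absolute value exceeds $2R_l$. Take the index for which $\mu_h$ has this sign. Then (3) shows that (4) is positive. Thus $g_{s'}(t_s)>y_s$, which proves (1).

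*The tables.* For $h\le2m-2$, put $W_{m,h}=F_m+X_hG_m$. The choice of $\zeta_{m,h}$ gives

$$\pi_h\bigl(v_m(F_m,G_m)\bigr)=\lambda_mW_{m,h}(\zeta_m). \tag{5}$$

The polynomial $W_{m,h}$ is described by $(L+1)L^{2L-1}=D+D/L$ coefficients, all smaller than $2b$.

The variables of the system are the coefficients of all the $F_m$, $G_m$ and $W_{m,h}$. For each coefficient of $F_m$ or $G_m$, a table restricts it to $\{0,\dots,b-1\}$. For each coefficient of $W_{m,h}$, a table with at most $b^2\le N$ rows makes it the sum of the corresponding coefficients of $F_m$ and $X_hG_m$. The states then correspond bijectively to $\mathcal P^{2L}$.

Finally, let $h$ have level $l$. By (5), $w_h(s)$ is an affine function of the coefficients of $F_l$, $G_l$ and the $W_{m,h}$ with $m>l$. The number of these variables is at most

$$2D+(L-1)(D+D/L)\le(L+2)D.$$

Split them into three nonempty groups of at most $(L+2)D/3$ variables each. For each group, add a table listing all its assignments. These tables have at most $N$ rows and exclude no state. Weight each row by the contribution of its group to $w_h$, including the constant term in the first group. This gives triple $h$. Q.E.D.

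## 4 A planar instance using closest assignments

Suppose that a site, its reference center and its backup center lie on a line, with abscissas $x_i<x_j<x_k$. The cost of the trip is

$$-x_i+(1-q)x_j+q\,x_k.$$

Three small clusters can therefore add three independently chosen weights. The rest of the instance will make these choices consistent with a state.

**Proposition 4.1** *Let $q_0\in(0,1/2)$, and consider a separated table system with $M$ states. There are integers $p$ and $C$, depending only on $q_0$, $H$ and the numbers of variables and tables, with the following property. For every neighborhood $\Lambda$ of $q_0$ and every $n\ge CNB$, some instance with $n$ integer points in the Euclidean plane and $p$ centers has*

- *$M$ values of $q$ in $\Lambda$, no two of which have a common optimal solution, and*
- *at least $M$ breakpoints of $z$ in $\Lambda$.*

We prove this in the next three subsections. Replacing every $g_s(t)$ by $c_1g_s(c_2t)+c_3t$, with $c_1,c_2>0$, preserves separation. We may thus assume that all weights have absolute value at most $1/20$ and that $0.11\le\sigma_h\le0.12$. Number the rows of each table consecutively, in nondecreasing order of weight if the table has weights. Put

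$$T=1+0.15\,q_0,\qquad r_0=1-0.1\,q_0,\qquad \rho_h=T-q_0\sigma_h.$$

Then $r_0>0.95$ and $1<\rho_h<1.02$. Moreover, we can fix $T'$ with

$$T<T'<\min\{1.08,\ r_0(1+q_0)\}. \tag{6}$$

### 4.1 Places and sites

We first choose a finite set of points, called *places*. Each will later be replaced by a tiny cluster of sites.

Represent every variable by the boundary of a tall axis-parallel rectangle, and put these rectangles side by side. Represent every table by the boundary of a wide one, and stack these vertically, so that each crosses every variable rectangle in four points. Orient all rectangles clockwise.

The tables of triple $h$ are consecutive in the stack, with the second above the first and the third below it. The second and third extend further to the right than the first. In the free region between them, to the right of the first, choose local coordinates and mark the places

$$J_h=(0,0),\quad K_h=(\sigma_h,0),\quad I_h=(-\rho_h,0),\quad S_h=I_h+\rho_h\left(-\tfrac35,\tfrac45\right).$$

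We call $I_h$ a *probe*. Draw three straight directed *wires*: rightwards from the first table to $S_h$, downwards from the second to $J_h$, and upwards from the third to $K_h$.

The corners, crossings and starting points of wires cut the drawing into segments. Make the drawing so large that all segments are long and that disjoint segments are at least 10 apart, except for the three wires of one triple.

Divide each segment into equal steps of length $r\in[r_0,1]$, where $r$ may depend on the segment. The number of steps is a multiple of 4 on a rectangle and is congruent to 2 modulo 4 on a wire. Such a division exists for every sufficiently long segment. The lengths vary by less than 1 as the slopes range over $[0.11,0.12]$, so the numbers of steps can be chosen independently of the slopes.

The division points, including the endpoints, are places. Along each segment they are named periodically

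$$\textit{node},\ \textit{port},\ \textit{link},\ \textit{port},\ \textit{node},\ \dots$$

Thus all corners, crossings and starting points of wires are nodes, while $S_h,J_h,K_h$ are links.

Every link other than the $J_h$ and $K_h$ receives an *anchor* at distance $0.1$. The anchor is above the link on a horizontal segment and to its right on a vertical one. The link $K_h$ also acts as the anchor of $J_h$, and has no anchor of its own. A link and its anchor form a *pair*. Each pair receives a *guard*, on the line through the pair and one unit beyond the anchor.

**Lemma 4.1** *Two distinct places are at distance at most $1.08$ only in the following cases:*

- *the members of a pair, at distance at most $0.12$;*
- *a port and its adjacent node or link, both at distance $r$;*
- *a port and the other member of the pair containing that link, at distance greater than $r$;*
- *a guard and its anchor, at distance $1$;*
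- *$I_h$ and either $J_h$ or $S_h$, both at distance $\rho_h$.*

**Proof:** For the places of one segment, including its anchors and guards, the claim is immediate. The same holds for two collinear segments with a common endpoint.

Suppose that a horizontal and a vertical segment meet at the origin. Every other place $(x,y)$ of the horizontal one satisfies either $|x|\ge0.95$ and $y=0$, or $|x|\ge1.9$ and $0\le y\le1.12$. The symmetric conditions hold for the vertical one. The distance between two such places is therefore at least $0.78\sqrt2>1.1$.

It remains to inspect the ends of the three wires of a triple. The places of the first wire have abscissa below $-1.6$, and those of the other two have nonnegative abscissa. The last ports of the vertical wires are more than $1.3$ from each other, from $I_h$ and from the guard at $(\sigma_h+1,0)$. Also, $I_h$ is at distance $\rho_h+\sigma_h>1.11$ from $K_h$, and at distance at least $\rho_h+0.08>1.08$ from the anchor of $S_h$. All remaining places are further away. Q.E.D.

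Let $p$ be the number of nodes plus twice the number of pairs.

We now define the sites, using a small parameter $\eta>0$. A site at place $X$ with *offset* $u$ is a rational point within distance $\eta^2$ of $X+\eta u$. All sites are chosen distinct.

The *labels* of a rectangle are the values of its variable or the row numbers of its table. A wire uses the labels of its table. Below, $e$ denotes the unit direction of the segment under consideration.

- A guard, or an anchor other than a $K_h$, has one site, with offset $0$.
- A port has one site, whose offset has length $1/4$ and points towards its link.
- A link has one site for each label $\alpha$, with offset $-\alpha e$. At $J_h$ we add $(\varphi_{h2}(\alpha)/(1-q_0),\,0)$ to this offset, and at $K_h$ we add $(\varphi_{h3}(\alpha)/q_0,\,0)$.
- A node inside a segment has one site for each label $\alpha$, with offset $\alpha e$. At a corner or at the start of a wire, two perpendicular directions $e,e'$ occur, and the offset is $\alpha(e+e')$.
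- At a crossing, let $e$ be the direction of the table and $e'$ that of the variable. There is a site with offset $\alpha e+\beta e'$ for every row $\alpha$ and value $\beta$, unless row $\alpha$ gives that variable a value different from $\beta$. This site has label $\alpha$ on the table and label $\beta$ on the variable.
- The probe $I_h$ has one site for each row $u$ of the first table of its triple, with offset $\bigl(-\varphi_{h1}(u),\ \tfrac34(u-\tfrac12)\bigr)$.

Each place has at most $NB$ sites, so we let $C$ be the number of places. To obtain exactly $n$ sites, add further sites at a probe, repeating one of its offsets.

### 4.2 Structure of the good solutions

Fix a compact interval $\Theta$ containing every $t_s$ in its interior, and write

$$q=q_0+\eta t,\qquad t\in\Theta.$$

From now on $\eta$ is sufficiently small. The constants in $O(\cdot)$ may depend on the system, the drawing and $\Theta$, but not on $\eta$, $t$ or the solution.

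Consider a port, and suppose that each of its two neighbors on the segment contains one center. Let $\alpha$ and $\alpha'$ be their labels, in the direction of the segment. Offsets perpendicular to the segment affect the distances to the port only by $O(\eta^2)$. Whether the node comes before or after the link, we obtain

$$d(\text{port},\text{node center})-d(\text{port},\text{link center})=\eta\left(\alpha'-\alpha+\tfrac12\right)+O(\eta^2). \tag{7}$$

Hence the port prefers the link exactly when $\alpha\le\alpha'$.

Call a solution *regular* if it consists of one center at each node, link and anchor, and its labels never decrease along a segment.

**Lemma 4.2** *Every solution $Q$ with $f_q(Q)\le T'$ is regular.*

**Proof:** Two facts follow from (6) and Lemma 4.1.

(i) The reference center of a site lies at the same place or at a place within distance $1.08$.

(ii) If the places of a site and of its reference center are at least $r_0$ apart, then the reference and backup centers lie at the same place or in the same pair.

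Indeed, if (ii) failed, the site would cost at least $r_0(1+q_0)-O(\eta)>T'$. In particular, a center at a port or guard is not the reference center of any other site.

It follows from (i) that every node contains a center. Applying (i) to a site at an anchor shows that every pair contains a center. If the guard of the pair is not a center, it is served by the anchor, and then (ii) gives two centers in the pair. Thus every pair, together with its guard, contains at least two centers.

These requirements concern disjoint sets and add up to $p$. They therefore hold with equality, and no port or probe contains a center.

Now consider a port. By (ii), it cannot be served by the single center of its node. Since that center is at distance $r+O(\eta)$, Lemma 4.1 shows that the port must be served by its link. By (ii), the pair containing this link has two centers.

Consequently no guard is a center, and every anchor contains a center to serve its guard. Each node, link and anchor thus has exactly one center. Since every port uses its link, (7) shows that labels never decrease. Q.E.D.

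In a regular solution the labels are constant on each rectangle, since it is a closed circuit. The sites available at the crossings then ensure that the labels of the variables form a state $s$, and that the label of each table is its row in $s$. We call $s$ the state of the solution. Conversely, every state $s$ has a regular solution $Q_s$ whose labels are also constant along the wires.

### 4.3 Cost of a regular solution

**Lemma 4.3** *Let $Q$ be regular, and let $\alpha_h,\beta_h,\gamma_h$ be the labels of its centers at $S_h,J_h,K_h$. Then*

$$f_q(Q)=T+\eta\max_h\{\sigma_ht+\varphi_{h1}(\alpha_h)+\varphi_{h2}(\beta_h)+\varphi_{h3}(\gamma_h)\}+O(\eta^2).$$

**Proof:** Up to $O(\eta)$, a site at a node costs at most $2q_0$. A site in a pair, a guard or, by (7), a port costs at most $1+0.12q_0$. A site of $I_h$ served by $S_h$ costs $\rho_h+0.1q_0$. All these constants are smaller than $T$.

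The remaining sites are those of $I_h$ served by $J_h$. Fix $h$ and omit it from the notation. For the probe site $i$ of row $u$, write

$$a=\varphi_1(u),\qquad x=\frac{\varphi_2(\beta)}{1-q_0},\qquad x'=\frac{\varphi_3(\gamma)}{q_0}.$$

Let $j,k,j'$ be the centers at $J,K,S$. Projecting the offsets onto the lines joining the places gives

$$\begin{aligned}
d_{ij}&=\rho+\eta(a+x)+O(\eta^2),\\
d_{ij'}&=\rho+\tfrac35\eta\left(\alpha-u+\tfrac12-a\right)+O(\eta^2),\\
d_{jk}&=\sigma+\eta(x'-x)+O(\eta^2).
\end{aligned}$$

The coefficient of $\eta$ in $d_{ij'}-d_{ij}$ is

$$\tfrac35\left(\alpha-u+\tfrac12\right)-\left(\tfrac85a+x\right).$$

The first term has absolute value at least $0.3$, and the second at most $0.18$. Hence $i$ is served by $j$ exactly when $u\le\alpha$. In that case its backup center is $k$, and its cost is

$$\begin{aligned}
d_{ij}+(q_0+\eta t)d_{jk}&=\rho+q_0\sigma+\eta\bigl(\sigma t+a+(1-q_0)x+q_0x'\bigr)+O(\eta^2)\\
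&=T+\eta\bigl(\sigma t+\varphi_1(u)+\varphi_2(\beta)+\varphi_3(\gamma)\bigr)+O(\eta^2).
\end{aligned}$$

Since the rows are sorted by weight, the coefficient of $\eta$ is largest for $u=\alpha$. Q.E.D.

**Proof of Proposition 4.1:** Lemma 4.3 gives $f_q(Q_s)=T+\eta g_s(t)+O(\eta^2)<T'$. By Lemma 4.2, all optimal solutions are therefore regular. Labels, and hence weights, never decrease along a wire, so every regular solution with state $s$ costs at least $T+\eta g_s(t)-O(\eta^2)$.

By (1), every optimal solution for $q=q_0+\eta t_s$ has state $s$. These $M$ values lie in $\Lambda$ for small $\eta$, and no two of them share an optimal solution.

With $g=\min_sg_s$, the same estimates give

$$z(q_0+\eta t)=T+\eta g(t)+O(\eta^2). \tag{8}$$

By (1), there is $\delta>0$, independent of $\eta$, such that the intervals $[t_s-\delta,t_s+\delta]$ are disjoint subsets of $\Theta$ and $g=g_s$ on the interval around $t_s$. Since $g_s$ is convex and has a breakpoint at $t_s$,

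$$g(t_s-\delta)+g(t_s+\delta)>2g(t_s).$$

By (8), $z$ is not affine on the corresponding interval of values of $q$. This gives $M$ breakpoints in $\Lambda$.

Finally, multiplying all coordinates by a common denominator makes them integers. It changes neither the optimal solutions nor the breakpoints. Q.E.D.

**Proof of Theorem 2.1:** Fix $q_0\in\Lambda$ and a positive multiple $L$ of 3 with $6L/(L+3)>6-\varepsilon$. Apply Proposition 4.1 to the systems of Proposition 3.1. The numbers $p$ and $C$ do not depend on $b$, and

$$CNB=C(2b)^{(L+2)D/3+1}\le C(2b)^{(L+3)D/3}.$$

Given a large $n$, take the largest $b$ for which the right-hand side is at most $n$. The number of states is then

$$b^{2LD}=\Omega\bigl(n^{6L/(L+3)}\bigr),$$

which exceeds $n^{6-\varepsilon}$ for all sufficiently large $n$. Q.E.D.

## 5 Solution analysis

The objective $f_0$ of pCP takes at most $n^2$ values. Hence at most $n^2$ solutions represent all the nondominated values of the pair $(f_0,f_1)$. Theorem 2.1 shows that following the optimum as $q$ varies can require far more solutions than describing this entire tradeoff. Moreover, the intermediate optima can be poor compromises.

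**Example 5.1** Let $m\ge5$, $q=1/m$ and $p=7$. Place nine sites on a line in four consecutive groups. Groups $A_1$ and $A_2$ each have two sites at distance 1. Group $A_3$ has three sites with spacing 2, and $A_4$ has two sites at distance $1/m$. The gaps between consecutive groups are $m+3$, $m+3$ and $2m$.

A solution omits two sites. Omitting the leftmost site of $A_3$ and the rightmost site of $A_4$ costs $2+2/m$. Each of the following choices costs more:

- omitting exactly one site of $A_1$, or exactly one of $A_2$, costs at least $1+q(m+3)=2+3/m$;
- omitting two sites of $A_3$ costs at least $2+q(m+3)>3$;
- omitting a whole group costs at least $m+3$.

Every optimal solution $Q$ therefore omits one site of $A_3$ and one of $A_4$, so $f_0(Q)=2$ and $f_1(Q)\ge2m$. The solution $Q'$ that omits the left site of $A_1$ and the right site of $A_2$ has $f_0(Q')=1$ and $f_1(Q')=m+4$. Thus $Q$ is worse than $Q'$ in both objectives by a factor of at least $2m/(m+4)$, which tends to 2.

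No larger constant is possible.

**Proposition 5.1** *If $Q$ is optimal for some $q\in[0,1]$, no solution $Q'$ satisfies both $(2-q)f_0(Q')<f_0(Q)$ and $(2-q)f_1(Q')<f_1(Q)$.*

**Proof:** By definition, $f_0(Q)\le f_q(Q)$ and $qf_1(Q)\le f_q(Q)$. If such a $Q'$ existed, convexity would give

$$f_q(Q')\le(1-q)f_0(Q')+qf_1(Q')<\frac{(1-q)f_0(Q)+qf_1(Q)}{2-q}\le f_q(Q),$$

contradicting the optimality of $Q$. Q.E.D.

Theorem 2.1 concerns exact optimality, and this restriction is necessary. If $q\le q'\le(1+\delta)q$, an optimal solution $Q'$ for $q'$ satisfies $f_q(Q')\le z(q')\le(1+\delta)z(q)$. For $q_1>0$, the usual geometric grid therefore covers $[q_1,1]$ within a factor $1+\delta$ using at most $1+\lceil\log_{1+\delta}(1/q_1)\rceil$ solutions.

## 6 Conclusions

The number of solutions needed to pass optimally from pCP to pNCP has worst-case exponent exactly 6, both for general distances and in the Euclidean plane. Stronger formulations can speed up the individual problems, but they cannot shorten this sequence. When the aim is to balance the two extreme objectives, bounding one and minimizing the other describes the whole tradeoff with at most $n^2$ solutions.

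In our construction $p$ grows quickly as $\varepsilon$ decreases. The exponent for small values of $p$ is not determined here, nor is the exponent for sites on a line or a tree. The construction also needs $q$ below $1/2$, and we do not know whether the same lower bound holds on every subinterval of $(1/2,1)$.
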